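\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\dM}{d_{\mathcal M}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Shorter LADDER:\\ Source Reweighting Bounds via Finitely Many Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization asks for a predictor on a domain that has supplied no labels. The LADDER method of Jiang, Zhang, Zhang and Zhu averages the classifiers of the sources whose style distributions are nearest to that of the target, and their main theorem bounds the parameter error of this average. Their proof makes every empirical risk strongly convex through uniform concentration of Hessians, which requires a minimum sample size. We show that empirical curvature can be ignored. In dimension $d$, the minimizers of a convex function are close to the minimizer of a strongly convex one as soon as the two gradients nearly agree on a prescribed set of at most $3^d$ points. This deterministic fact follows from one first-order optimality condition, used twice. Together with the bounded differences inequality, it gives a short, self-contained proof of the parameter and excess risk bounds, valid for all sample sizes and with an exponential tail for the parameter error.
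\end{abstract}

\section{Introduction}

In domain generalization, a learner receives labeled samples from several source domains and must predict in a new one \citep{blanchard2011}. When the prediction rule changes with the domain, unlabeled target data may indicate which sources to trust. LADDER \citep{jiang2026} fits one classifier per source and averages the $K$ classifiers whose style distributions are closest to the target's in Wasserstein distance. The main guarantee, Theorem~2 of that paper, bounds the expected distance from this average to the target parameter. Theorem~3 there is the corresponding excess risk bound.

The hard step is to control all the fitted source classifiers at once. Each population risk is strongly convex, but an empirical risk need only be convex. Jiang et al.\ transfer curvature from the first to the second by a matrix concentration inequality, a cover of the parameter set and a Lipschitz bound on Hessians. The transfer needs enough samples and holds only for a limited range of confidence levels, so their moment bounds also need a separate remainder analysis. The whole argument passes through six lemmas. We know of no other proof of the theorem.

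However, locating a minimizer takes much less than curvature. On the line, a convex function whose derivative is negative at one point and positive at another has its minimizers between them. This is the classical treatment of location M-estimators \citep{huber1964}. We extend it to dimension $d$ by using at most $3^d$ points, chosen so that the \emph{population gradients} there point in well-spread directions. The points do not depend on the sample, and nothing has to be estimated between them.

The resulting rate for a single empirical risk minimizer is not new, and several known methods could replace the Hessian argument. The shortest one we know uses convexity to localize to a ball \citep{hjort1993}, and then bounds the empirical process on that ball by symmetrization, contraction and concentration \citep{vandegeer2007}; see also \citet{chinot2018}. With more than two classes it needs a vector contraction inequality \citep{maurer2016}. Other routes use self-concordance \citep{bach2010}, or chaining and peeling, as in the recent work of \citet{zekhnini2026}. Closer to our approach, \citet{carmon2023} control the gradient at the optimum together with Bregman divergences on a fine net, and \citet{nguyencung2026} treat smooth losses through concentration at a fixed population minimizer. The ingredients of our lemma are also familiar. Testing monotonicity at auxiliary points goes back to \citet{minty1962}, and tilts of an objective are a standard device, used by \citet{areces2026} to find stationary points. We have not seen the finite criterion of Lemma~\ref{lem:probe} elsewhere.

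This paper makes three contributions. First, we prove that criterion, which reduces the classifier step to a union bound over finitely many averages of bounded vectors. Second, we deduce Theorems~2 and~3 of \citet{jiang2026} in full, citing none of their lemmas and using one concentration theorem, the bounded differences inequality. Third, the same proof removes their sample-size condition and gives a tail bound.

\section{Methodology}

We recall the model and the estimator from the oracle analysis of \citet{jiang2026}, and then describe the idea of the proof. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\W$ is the $1$-Wasserstein distance.

\subsection{Problem Set-up}

There are $E$ sources $e=1,\ldots,E$ and a target $e=0$. An observation consists of a causal feature $Z_c\in\R^{d_c}$, a style feature $Z_s\in\R^{d_s}$ and a label $Y\in\{1,\ldots,C\}$, where $C\ge2$. The domain distributions are themselves random. Given these distributions, domain $e$ supplies $n_e\ge1$ i.i.d.\ observations, with the target labels withheld. Let $n_{\min}=\min_{1\le e\le E}n_e$. Write $\nu_e$ for the law of $Z_s$ in domain $e$ and $\hn_e$ for its empirical version.

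Classifiers are parametrized by a compact convex subset $\cB$ of
\[
\mathcal S_\beta=\{\beta\in\R^{C\times d_c}:\mathbf 1^\top\beta=0\},
\]
a Euclidean space of dimension $d_\beta=(C-1)d_c$. With $\ell_{\mathrm{CE}}(u,y)=\log\sum_j\exp(u_j)-u_y$, the population risk of domain $e$ is $\cR_e(\beta)=\Ex_e\,\ell_{\mathrm{CE}}(\beta Z_c,Y)$, where $\Ex_e$ averages over a fresh observation from that domain. The empirical risk $\widehat\cR_e$ is the corresponding sample average. Both are smooth convex functions on $\mathcal S_\beta$ when $Z_c$ is bounded.

\subsection{Model Training and Inference: Reweighted Ensemble}

For each source, let $\hb^{(e)}$ minimize $\widehat\cR_e$ over $\cB$. Let $\widehat{\mathcal N}_K(0)$ index the $K$ smallest of the distances $d_e=\W(\hn_e,\hn_0)$, where $1\le K\le E$. The target parameter is estimated by
\[
\hb^{(0)}=\sum_{e\in\widehat{\mathcal N}_K(0)}w_e\hb^{(e)},
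\qquad w_e\ge0,\qquad \sum_{e\in\widehat{\mathcal N}_K(0)}w_e=1 .
\]
LADDER takes $w_e\propto\exp(-d_e/\tau)$ for a temperature $\tau>0$. We allow any measurable, data-dependent choice of weights, minimizers and tie-breaking.

\subsection{Model Analysis: Gradient Probes}

Fix a source, a unit vector $v$ and a small $\varepsilon>0$. The minimizer $p_v$ of the tilted risk $\cR_e-4\varepsilon\ip{v}{\cdot}$ is near the minimizer of $\cR_e$, and away from the boundary of $\cB$ it satisfies $\nabla\cR_e(p_v)=4\varepsilon v$. We call $p_v$ a probe. If the empirical gradient at $p_v$ is correct to within $\varepsilon$, convexity excludes $\hb^{(e)}$ from a wide cone with apex $p_v$ and axis $v$. Finitely many such cones cover everything outside a small ball. Lemma~\ref{lem:probe} makes this precise, and its proof needs no separate case for the boundary.

\section{Theoretical Guarantees}

The following assumptions are implied by those of \citet[Theorem~2]{jiang2026}; Appendix~\ref{app:assumptions} gives the comparison.

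\begin{assumption}[Domain geometry]\label{ass:geometry}
All style laws are supported on one compact subset of $\R^{d_s}$ with diameter at most $D_s$. The oracle parameters $\beta_*^{(e)}\in\cB$ satisfy $\|\beta_*^{(e)}-\beta_*^{(0)}\|\le L_\beta\W(\nu_e,\nu_0)$. Given $\nu_0$, the laws $\nu_1,\ldots,\nu_E$ are i.i.d., and for constants $a>0$ and $\dM\ge1$,
\[
\Prob\{\W(\nu_1,\nu_0)\le r\mid\nu_0\}\ge a r^{\dM},\qquad 0<r\le D_s .
\]
\end{assumption}

\begin{assumption}[Risk regularity]\label{ass:risk}
In every domain, $\|Z_c\|\le R_c$ almost surely, $\cR_e$ is $\mu$-strongly convex on $\cB$, and $\nabla\cR_e(\beta_*^{(e)})=0$.
\end{assumption}

Let $\ell_2(n)=\log(1+n)$ and $\ell_d(n)=1$ for $d\ne2$, and write $d\vee2=\max\{d,2\}$. Put
\[
\Gamma(n,E,d)=\Bigl(\frac{1+\log E}{n}\Bigr)^{1/(d\vee2)}\ell_d(n),
\qquad \gamma(n,d)=\Gamma(n,1,d).
\]
The rate of Jiang et al.\ is
\[
\Delta=\frac{R_c}{\mu}\sqrt{\frac{d_\beta+\log E}{n_{\min}}}
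+\gamma(n_0,d_s)+\Gamma(n_{\min},E,d_s)+(K/E)^{1/\dM}.
\]

\begin{theorem}[Target Parameter Error]\label{thm:parameter}
Under Assumptions~\ref{ass:geometry} and~\ref{ass:risk}, there is a constant $C_\star$, depending only on $L_\beta$, $D_s$, $d_s$, $a$ and $\dM$, such that
\begin{equation}\label{eq:tail}
\Prob\bigl\{\|\hb^{(0)}-\beta_*^{(0)}\|>C_\star t\Delta\bigr\}\le4\exp(-t)
\qquad\text{for all }t\ge0 .
\end{equation}
In particular,
\[
\Ex\|\hb^{(0)}-\beta_*^{(0)}\|\le4C_\star\Delta,
\qquad
\Ex\|\hb^{(0)}-\beta_*^{(0)}\|^2\le8C_\star^2\Delta^2 .
\]
\end{theorem}

\begin{remark}[No minimum sample size]
The first-moment bound is Theorem~2 of \citet{jiang2026}. They prove it when
$n_{\min}\gtrsim\mu^{-2}\{d_\beta\log(1+R_\beta L_H/\mu)+\log(d_\beta E)\}$,
where $R_\beta$ bounds the norm on $\cB$ and $L_H$ is a Lipschitz constant for the Hessian of the loss. Theorem~\ref{thm:parameter} has no such condition, and $C_\star$ does not depend on $R_\beta$, $L_H$, $R_c$, $\mu$ or $d_\beta$.
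\end{remark}

\begin{theorem}[Target Excess Risk]\label{thm:risk}
With the same assumptions and the same constant,
\[
\Ex\bigl\{\cR_0(\hb^{(0)})-\cR_0(\beta_*^{(0)})\bigr\}\le4C_\star^2R_c^2\Delta^2 .
\]
\end{theorem}

This is Theorem~3 of \citet{jiang2026}, again for all sample sizes.

\section{Discussion}

Table~\ref{tab:routes} compares ways to bound the source classifiers. The first three control a random function on a continuum of parameters. Ours controls finitely many sample means, using an inequality that the style distributions call for in any case.

\begin{table}[ht]
\centering\small
\caption{Routes to the source-classifier bound.}\label{tab:routes}
\smallskip
\begin{tabular}{l>{\raggedright\arraybackslash}p{0.28\linewidth}>{\raggedright\arraybackslash}p{0.40\linewidth}}
\toprule
Route & Random object controlled & Tools\\
\midrule
\citet{jiang2026} & Hessian on all of $\cB$, and gradient at the optimum & Matrix and scalar Hoeffding inequalities, nets of $\cB$ and of the sphere, Lipschitz Hessians, truncated tail integrals\\
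\addlinespace
Chaining & Empirical process on shells & Sub-Gaussian increments, nets at all scales, peeling\\
\addlinespace
Convex localization & Empirical process on a ball & Symmetrization, vector contraction, bounded differences\\
\addlinespace
This paper & Gradient at no more than $3^{d_\beta}$ fixed points & One net of the sphere, bounded differences\\
\bottomrule
\end{tabular}
\end{table}

The classifier step uses only convexity of the loss and a bound on its gradient, so it applies beyond cross-entropy. For the same reason it does not exploit the linear structure of the model, which contraction can use to improve the dependence on $d_c$. The identifiability theorem and the corollaries of \citet{jiang2026} are separate statements, and we do not revisit them.

\appendix
\bigskip\noindent
Appendix~\ref{app:statements} compares the assumptions and states two lemmas. Appendix~\ref{app:proofs} proves the lemmas and the theorems.

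\section{Theoretical Assumptions and Auxiliary Statements}\label{app:statements}

\subsection{Relation to the Original Assumptions}\label{app:assumptions}

Every part of Assumptions~\ref{ass:geometry} and~\ref{ass:risk} is contained in Appendix~A.1 of \citet{jiang2026}, apart from the range of $r$. Their Ahlfors regularity gives a lower bound $a_1r^{\dM}$ for $r\le r_0$, uniformly in $\nu_0$, with $0<r_0\le D_s$. As they also observe, monotonicity in $r$ extends it to $r\le D_s$ with $a=a_1(r_0/D_s)^{\dM}$. We do not need their upper Ahlfors bound, continuity of the distance distribution, or independence between the samples of different domains. Like them, we allow style features and labels to be dependent.

\subsection{Auxiliary Lemmas}

We use the bounded differences inequality \citep{mcdiarmid1989} in the following form. If $\Phi$ is a function of $n$ independent variables, and changing any one of them changes $\Phi$ by at most $h/n$, then
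\begin{equation}\label{eq:bd}
\Prob\Bigl\{\Phi>\Ex\Phi+h\sqrt{x/(2n)}\Bigr\}\le\exp(-x),\qquad x>0 .
\end{equation}

The first lemma is the new step.

\begin{lemma}[Gradient Probes]\label{lem:probe}
Let $\cB\subset\R^d$ be compact and convex. Let $F:\R^d\to\R$ be differentiable and $\mu$-strongly convex on $\cB$, with $\nabla F(b_*)=0$ for some $b_*\in\cB$. For every $\varepsilon>0$ there is a set $\mathcal P\subset\cB$ of at most $3^d$ points with the following property. If $G:\R^d\to\R$ is differentiable and convex, and
\[
\|\nabla G(p)-\nabla F(p)\|\le\varepsilon\qquad\text{for all }p\in\mathcal P,
\]
then every minimizer $\widehat b$ of $G$ over $\cB$ satisfies $\|\widehat b-b_*\|\le20\varepsilon/\mu$.
\end{lemma}

The second is the classical mean rate for empirical measures \citep{dudley1969,fournier2015}. Jiang et al.\ quote it; we include the standard dyadic proof for completeness.

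\begin{lemma}[Mean Wasserstein Error]\label{lem:mean}
Let $\nu$ be a law on $\R^d$ whose support has diameter at most $D$, and let $\hn$ be the empirical law of $n\ge m\ge1$ independent draws. Then $\Ex\W(\hn,\nu)\le c_dD\,\gamma(m,d)$, where $c_d$ depends only on $d$.
\end{lemma}

\section{Proofs of Theoretical Statements}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
Translate so that $b_*=0$. Let $V$ be a maximal set of unit vectors with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|V|\le3^d$. By maximality, every unit vector $u$ is within distance $1$ of some $v\in V$, which means $\ip{v}{u}\ge1/2$.

For $v\in V$, let $p_v$ minimize $F-4\varepsilon\ip{v}{\cdot}$ over $\cB$, and put $\mathcal P=\{p_v:v\in V\}$. Given $G$ and $\widehat b$, choose $v\in V$ with $\ip{v}{\widehat b}\ge\|\widehat b\|/2$ and write $p=p_v$. First-order optimality of $p$ reads
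\begin{equation}\label{eq:opt}
4\varepsilon\ip{v}{b-p}\le\ip{\nabla F(p)}{b-p}\qquad\text{for all }b\in\cB .
\end{equation}
Take $b=0$. With strong convexity this gives $\mu\|p\|^2\le\ip{\nabla F(p)}{p}\le4\varepsilon\|p\|$, so $\|p\|\le4\varepsilon/\mu$.

Now take $b=\widehat b$. Convexity gives $\ip{\nabla G(p)}{\widehat b-p}\le G(\widehat b)-G(p)\le0$, so \eqref{eq:opt} yields
\[
4\varepsilon\ip{v}{\widehat b-p}\le\ip{\nabla F(p)-\nabla G(p)}{\widehat b-p}\le\varepsilon\|\widehat b-p\| .
\]
By the choice of $v$, it follows that $2\|\widehat b\|-4\|p\|\le\|\widehat b\|+\|p\|$. Hence $\|\widehat b\|\le5\|p\|\le20\varepsilon/\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
By scaling and translation, assume that $D=1$ and the support lies in $[0,1]^d$. Let $\mathcal Q_j$ be the nested partitions of this cube into $2^{jd}$ dyadic cells. For a $1$-Lipschitz $f$, let $f_j$ equal, on each cell of $\mathcal Q_j$, the value of $f$ at the center of that cell. Then $f_0$ is constant, $f_j-f_{j-1}$ is constant on the cells of $\mathcal Q_j$ and bounded by $\sqrt d\,2^{-j}$, and $|f-f_J|\le\sqrt d\,2^{-J-1}$. Telescoping in the Kantorovich--Rubinstein formula $\W(\hn,\nu)=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\hn-\nu)$ gives
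\[
\W(\hn,\nu)\le\sqrt d\,\Bigl(2^{-J}+\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal Q_j}|\hn(Q)-\nu(Q)|\Bigr).
\]
Since $\Ex|\hn(Q)-\nu(Q)|\le\sqrt{\nu(Q)/m}$, Cauchy--Schwarz yields
\[
\Ex\W(\hn,\nu)\le\sqrt d\,\Bigl(2^{-J}+m^{-1/2}\sum_{j=1}^J2^{j(d/2-1)}\Bigr).
\]
Take $J=\lfloor(\log_2m)/(d\vee2)\rfloor$, so that $2^{-J}\le2m^{-1/(d\vee2)}$. The last sum is $O(1)$ for $d=1$, equals $J$ for $d=2$, and is $O(m^{1/2-1/d})$ for $d\ge3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parameter}}

\begin{proof}
\textbf{Decomposition.}
We separate the same three errors as \citet{jiang2026}. Let
\[
A=\max_{1\le e\le E}\|\hb^{(e)}-\beta_*^{(e)}\|,
\qquad
S=\W(\hn_0,\nu_0)+\max_{1\le e\le E}\W(\hn_e,\nu_e),
\]
and let $r_K$ be the $K$th smallest of the source distances $\W(\nu_e,\nu_0)$. The triangle inequality gives $|d_e-\W(\nu_e,\nu_0)|\le S$. Thus at least $K$ sources have $d_e\le r_K+S$, and so every selected source has $\W(\nu_e,\nu_0)\le r_K+2S$. Averaging over the selected sources,
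\begin{equation}\label{eq:split}
\|\hb^{(0)}-\beta_*^{(0)}\|\le A+L_\beta(r_K+2S).
\end{equation}
Fix $t\ge1$; for smaller $t$ the right side of \eqref{eq:tail} exceeds $1$. We bound $A$ and $S$ conditionally on the domain distributions, and $r_K$ conditionally on $\nu_0$. The thresholds are deterministic, so the bounds also hold unconditionally.

\medskip\noindent\textbf{Source classifiers.}
Put $\varepsilon=5R_c\sqrt{t(d_\beta+\log E)/n_{\min}}$. For each source, take the set $\mathcal P_e$ that Lemma~\ref{lem:probe} provides for $F=\cR_e$ on $\mathcal S_\beta$. It does not depend on the sample. The gradient of a single loss is $(\mathrm{Softmax}(\beta z)-\mathbf e_y)z^\top$, where $\mathbf e_y$ is the $y$th coordinate vector. It lies in $\mathcal S_\beta$ and has norm at most $\sqrt2R_c$. Hence, for $p\in\mathcal P_e$, the variable $\Phi=\|\nabla\widehat\cR_e(p)-\nabla\cR_e(p)\|$ has $\Ex\Phi^2\le2R_c^2/n_e$ and satisfies \eqref{eq:bd} with $h=2\sqrt2R_c$. Choose
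\[
x=t+\log(3^{d_\beta}E)\le\tfrac94\,t(d_\beta+\log E).
\]
The threshold in \eqref{eq:bd} is then at most $R_c(\sqrt2+2\sqrt x)/\sqrt{n_e}\le\varepsilon$. There are at most $3^{d_\beta}E$ pairs $(e,p)$. A union bound and Lemma~\ref{lem:probe} with $G=\widehat\cR_e$ show that, except with probability $\exp(-t)$,
\begin{equation}\label{eq:A}
A\le\frac{20\varepsilon}{\mu}\le100\,t\,\frac{R_c}{\mu}\sqrt{\frac{d_\beta+\log E}{n_{\min}}}.
\end{equation}

\medskip\noindent\textbf{Style distributions.}
Changing one observation moves mass $1/n_e$ by at most $D_s$, so $\W(\hn_e,\nu_e)$ satisfies \eqref{eq:bd} with $h=D_s$. It is also never larger than $D_s$. Take $x=t+\log E$ and write $q=(1+\log E)/n_{\min}$. By Lemma~\ref{lem:mean} and a union bound, except with probability $\exp(-t)$,
\begin{equation}\label{eq:sources}
\begin{aligned}
\max_{1\le e\le E}\W(\hn_e,\nu_e)
&\le c_{d_s}D_s\gamma(n_{\min},d_s)+D_s\min\{1,\sqrt{tq}\}\\
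&\le(c_{d_s}+2)D_s\,t\,\Gamma(n_{\min},E,d_s).
\end{aligned}
\end{equation}
The second line uses $\gamma\le\Gamma$, $\min\{1,\sqrt{tq}\}\le tq^{1/(d_s\vee2)}$ and $\ell_{d_s}\ge1/2$. The same argument for the target alone shows that, except with probability $\exp(-t)$,
\begin{equation}\label{eq:target}
\W(\hn_0,\nu_0)\le(c_{d_s}+2)D_s\,t\,\gamma(n_0,d_s).
\end{equation}

\medskip\noindent\textbf{Neighborhood radius.}
Let $r=(4tK/(aE))^{1/\dM}$. If $r>D_s$, then $r_K\le r$ always. Otherwise, the number $N$ of sources with $\W(\nu_e,\nu_0)\le r$ is binomial with success probability $\pi\ge4tK/E$, and Markov's inequality gives
\[
\Prob\{N<K\}\le2^K\,\Ex2^{-N}=2^K(1-\pi/2)^E\le\exp(K-2tK)\le\exp(-t).
\]
So, except with probability $\exp(-t)$,
\begin{equation}\label{eq:radius}
r_K\le r\le(4/a)^{1/\dM}\,t\,(K/E)^{1/\dM}.
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Substituting \eqref{eq:A}--\eqref{eq:radius} into \eqref{eq:split} proves \eqref{eq:tail}. The moment bounds follow from $\int_0^\infty4\exp(-t)\,dt=4$ and $\int_0^\infty8t\exp(-t)\,dt=8$.
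\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
We finish with a Taylor expansion, as do \citet{jiang2026}. The second derivative of $\beta\mapsto\ell_{\mathrm{CE}}(\beta z,y)$ in a direction $U$ is the variance of the entries of $Uz$ under the probabilities $\mathrm{Softmax}(\beta z)$. It is therefore at most $\|Uz\|^2\le R_c^2\|U\|^2$. Since $\nabla\cR_0(\beta_*^{(0)})=0$,
\[
\cR_0(\hb^{(0)})-\cR_0(\beta_*^{(0)})\le\frac{R_c^2}{2}\|\hb^{(0)}-\beta_*^{(0)}\|^2 .
\]
Take expectations and apply the second-moment bound of Theorem~\ref{thm:parameter}.
\end{proof}

\end{document}
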